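\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\title{Response-based sample trimming for causal inference:\\ identification, efficiency, and inference without moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample trimming lowers the variance of a treatment effect estimate by moving to a sub-population. Existing rules choose that sub-population from the covariates, so they cannot remove outliers that the covariates fail to predict. We determine what trimming can achieve when membership may also depend on both potential outcomes. First, for responses with positive densities and finite means, we find all rules whose average treatment effect is identified. They are the difference quotients of monotone Lipschitz functions, and the only deterministic ones are covariate rules. Second, we derive the efficiency bound over all procedures that keep a given fraction of the population, however they use the data. We attain it with a doubly-robust estimator whose intervals need no moment conditions. Finally, for known propensities and every distribution and sample size, we bound the length of honest intervals above and below in terms of the trimmed residual variance. Weighting by propensities and conditional variances turns out to be optimal for a constant effect with Gaussian errors. With heavy tails it loses an unbounded factor.
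\end{abstract}

\section{Introduction}

When an average treatment effect cannot be estimated precisely, a standard remedy is to estimate it on most of the population rather than all of it. Crump et al.\ (2009) found the best region of covariate space to keep. Khan and Ugander (2022) turned the heteroscedastic form of that rule into a doubly-robust method, with the aim of setting aside a few outliers and learning the effect on everyone else. A covariate rule does this only to the extent that covariates predict who the outliers are. In their Medicare example the variance-minimizing rule discards nearly 90\% of patients, and their theory excludes infinite conditional variances.

This leaves a basic question open. Among all sub-populations that contain a fraction $1-\delta$ of the units, however they are defined, how precisely can an average treatment effect be estimated? We answer it here.

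\paragraph{Motivation and interpretation}
Deleting extreme observed responses compares different sets of units in the two arms. Keeping the units whose potential outcomes $Y(0)$ and $Y(1)$ are both moderate does define a sub-population, but its effect depends on their joint law, which is never observed.

A small change repairs this. Fix a window $[a,b]$, and let $\theta$ be the shift for which $Y(0)$ and $Y(1)-\theta$ have the same mean after both are clipped to the window. Keep each unit with probability equal to the fraction of the segment from $Y(0)$ to $Y(1)-\theta$ that lies in the window. The average of the unclipped effect $Y(1)-Y(0)$ over the kept units is then exactly $\theta$, whatever the joint law may be. Theorem~\ref{thm:id} shows that, once windows may be soft and may vary with the covariates, there are no other rules with an identified effect.

\paragraph{Inference after trimming}
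Our main result is a sharp limit on precision. As in Khan and Ugander (2022), the sub-population may be learned from the data, but we put no restriction on how it is learned. Theorem~\ref{thm:lower} shows that no procedure beats a variance $V_\delta$, given by a variational formula. Theorem~\ref{thm:upper} attains $V_\delta$ for all but countably many $\delta$. The bound is always finite, so $\sqrt n$-inference on 99\% of the population is possible even when every covariate rule has infinite variance. With known propensities, the intervals are valid uniformly over all distributions.

\paragraph{Trimming a few units}
Theorem~\ref{thm:finite} lets $\delta$ be as small as a multiple of $1/n$. Up to constants, the attainable variance is the residual variance left after the largest residuals are deleted. The precision that naive outlier removal appears to offer is therefore available for a genuine causal estimand, and nothing better is.

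\subsection{Related work}

Earlier optimality results choose among covariate rules or covariate weights (Crump et al., 2009; Li et al., 2018; Kallus and Santacatterina, 2019). Inference for such rules is studied by Yang and Ding (2018), Khan and Ugander (2022), Branson et al.\ (2023) and Chen and Gao (2025). We read a bounded non-negative weight as a membership probability, following Poirier and S\l oczy\'nski (2024). Sub-populations defined by potential outcomes are principal strata (Frangakis and Rubin, 2002), whose effects can usually only be bounded (Lee, 2009). Hill and Chaudhuri (2024) and Cheng et al.\ (2026) trim or Winsorize responses while keeping the original estimand.

Our estimating equation is classical. It is the shift equation of Hodges and Lehmann (1963) and Huber (1964), in the form used for constant-effect models by Robins et al.\ (1992) and Rosenbaum (2002). The closest work on heavy tails is Athey et al.\ (2023), who construct efficient estimators of a constant effect and interpret them under misspecification as weighted averages of quantile effects. Caughey et al.\ (2023) show that monotone tests of a constant effect also test bounds on individual effects. To our knowledge, neither the characterization of identified rules nor an efficiency bound over all trimming procedures has appeared before.

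Several proof ideas are borrowed. That an identified mean of a function of both potential outcomes requires additive separability is known; see Chen and Roth (2024). We certify the size of a sub-population by transport duality, as Ji et al.\ (2023) do for partially identified effects. The local experiment is that of H\'ajek and Le Cam (van der Vaart, 1998). We invert monotone equations as in Huber (1964) and Catoni (2012), clip at sample quantiles as in Lugosi and Mendelson (2021), and use the contamination argument of Bahadur and Savage (1956).

\section{Model and notation}

The tuples $(X_i,Y_i(0),Y_i(1),Z_i)$, $i\le n$, are i.i.d., with $X_i$ in a standard Borel space $\mathcal X$. We observe $W_i=(X_i,Z_i,Y_i)$, where $Y_i=Y_i(Z_i)$, and call its law $P$. Treatment is unconfounded given $X$, and $e(x)=\pr(Z=1\mid X=x)$ lies in $[\eta,1-\eta]$ for some $\eta>0$. Write
\[
D=Y(1)-Y(0),\qquad H=\frac{Z}{e(X)}-\frac{1-Z}{1-e(X)}.
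\]
A \emph{coupling} is a law $\pi$ of $(X,Y(0),Y(1))$ that is compatible with $P$. The set of couplings is $\Pi(P)$, and $\nu$ is the coupling under which $Y(0)$ and $Y(1)$ are independent given $X$. We write $\pi(f)$ and $Pf$ for integrals, holding $f$ fixed if it depends on the data.

A \emph{rule} is a Borel function $w(x,y_0,y_1)$ with values in $[0,1]$. A unit belongs to its sub-population with probability $w$. The effect and the guaranteed size of the rule are
\[
\tau_w(\pi)=\frac{\pi(wD)}{\pi(w)},\qquad m(w)=\inf_{\pi\in\Pi(P)}\pi(w).
\]
A \emph{procedure} maps the data, and possibly independent randomness, measurably to a rule $\hat w$ and an estimate $\hat\theta$ of its effect. Throughout, $0<\delta<1$, and $\Phi$ is the standard normal distribution function.

The next condition is used to prove exact optimality. It is never needed for coverage.

\begin{assumption}\label{ass:dens}
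For $z=0,1$, the law of $Y(z)$ given $X$ has a strictly positive density on $\R$, and $E|Y(z)|<\infty$.
\end{assumption}

\section{Trimming methods}

Let $\Psi$ be the set of Borel functions $\psi(x,y)$ that are non-decreasing and 1-Lipschitz in $y$. For $\psi\in\Psi$ and $\theta\in\R$, define the \emph{slope rule}
\[
w_{\psi,\theta}(x,y_0,y_1)=\frac{\psi(x,y_1-\theta)-\psi(x,y_0)}{y_1-\theta-y_0},
\]
with value $1$ where the denominator vanishes. Clipping $y$ to $[a,b]$ gives the rule of the introduction. Taking $\psi=y\mathbf 1\{x\in A\}$ gives covariate trimming to $A$. When the expectations are finite, put
\[
M(\psi,\theta)=E\psi(X,Y(1)-\theta)-E\psi(X,Y(0))=E[H\psi(X,Y-\theta Z)].
\]
Multiplying the slope rule by its denominator and integrating gives, for every coupling with $\pi(w)>0$,
\begin{equation}\label{eq:key}
\tau_w(\pi)-\theta=\frac{M(\psi,\theta)}{\pi(w)},\qquad w=w_{\psi,\theta}.
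\end{equation}

\begin{theorem}\label{thm:id}
If $M(\psi,\theta)=0$, the rule $w_{\psi,\theta}$ has effect $\theta$ under every coupling that gives it positive size.

Conversely, let Assumption~\ref{ass:dens} hold and let $\nu(w)>0$. If $\tau_w(\pi)=\theta$ for every coupling with $\pi(w)>0$, then $w=w_{\psi,\theta}$ $\nu$-almost everywhere, for some $\psi\in\Psi$ with $M(\psi,\theta)=0$. If $w$ also takes only the values $0$ and $1$, then $w=\mathbf 1\{x\in A\}$ $\nu$-almost everywhere for some set $A$.
\end{theorem}

All proofs are in Appendix~\ref{app}. The last sentence justifies the literature's focus on covariates when membership must be deterministic. Allowing a lottery for some units opens up a much larger family. Equation \eqref{eq:key} also explains ordinary Winsorization. Clipping both arms to one window estimates $M(\psi,0)=\pi(w)\tau_w(\pi)$, which is a sub-population effect multiplied by an unidentified factor. Solving for $\theta$ removes that factor.

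\section{Inference after trimming}

\subsection{The efficiency bound}

Define
\[
\Sigma(\psi,\theta)=E[H^2\psi(X,Y-\theta Z)^2]=E\left[\frac{\psi(X,Y(1)-\theta)^2}{e(X)}+\frac{\psi(X,Y(0))^2}{1-e(X)}\right]
\]
and
\begin{equation}\label{eq:V}
V_\delta=\inf\left\{\frac{\Sigma(\psi,\theta)}{m(w_{\psi,\theta})^2}:\ \psi\in\Psi,\ \theta\in\R,\ M(\psi,\theta)=0,\ m(w_{\psi,\theta})\ge1-\delta\right\}.
\end{equation}
For fixed $\theta$ this is a quasi-convex program, since $\Sigma^{1/2}$ is convex, $m$ is concave and $M$ is linear in $\psi$.

Subtracting a function of $x$ from $\psi$ changes neither the rule nor $M$. With $g_z(x)=E[\psi(X,Y(z)-z\theta)\mid X=x]$, the choice that minimizes $\Sigma$ is $(1-e)g_1+eg_0$. For covariate trimming to $A$, the ratio in \eqref{eq:V} then becomes
\[
\frac{E[\mathbf 1\{X\in A\}\{k(X)+(\tau(X)-\theta)^2\}]}{\pr(X\in A)^2},\qquad k(x)=\frac{\sigma_1^2(x)}{e(x)}+\frac{\sigma_0^2(x)}{1-e(x)},
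\]
where $\tau(x)$ is the conditional effect and $\sigma_z^2(x)$ are the conditional variances. This is the criterion of Khan and Ugander (2022), plus the usual term for averaging over the population rather than the sampled covariates (Hahn, 1998).

Let $\mathcal Q_n(C)$ be the set of laws $Q$ with propensity $e$ and $|dQ/dP-1|\le C/\sqrt n$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:dens} hold, let $t>0$, and consider any sequence of procedures.
\begin{enumerate}
\item[(a)] Let $\mathcal E_n(Q)$ be the event that $\pi(\hat w)\ge1-\delta$ and $\sqrt n|\hat\theta-\tau_{\hat w}(\pi)|\le t$ for all $\pi\in\Pi(Q)$. Then
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\inf_{Q\in\mathcal Q_n(C)}Q^n\{\mathcal E_n(Q)\}\le2\Phi\big(t/\sqrt{V_\delta}\big)-1.
\]
\item[(b)] Suppose that for each fixed $\pi\in\Pi(P)$, $\hat\theta-\tau_{\hat w}(\pi)=o_P(1)$ and $\pi(\hat w)\ge1-\delta-o_P(1)$. Then
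\[
\lim_{C\to\infty}\limsup_{n\to\infty}\inf_{Q\in\mathcal Q_n(C)}\inf_{\pi\in\Pi(Q)}Q^n\{\sqrt n|\hat\theta-\tau_{\hat w}(\pi)|\le t\}\le2\Phi\left(\frac{t}{(1-\delta)\sqrt{V_\delta}}\right)-1.
\]
\end{enumerate}
\end{theorem}

The probability in (a) may be read as an outer probability. The rule $\hat w$ need not be a slope rule, converge, be cross-fitted or lie in a small class, and the procedure may know $e$. Part (a) asks for accuracy under all couplings at once, since the data cannot tell them apart. Part (b) shows that asking for it one coupling at a time can save at most a factor $1-\delta$ in standard error.

\subsection{A doubly-robust procedure that attains the bound}

The size $m$ is an infimum over joint laws, so we bound it using one arm at a time. Call $(\psi,u_0,u_1)$ a \emph{certified triple} if $\psi\in\Psi$, the $u_z$ are Borel with values in $[-1,1]$, and
\begin{equation}\label{eq:cert}
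u_0(x,a)+u_1(x,b)\le w_{\psi,0}(x,a,b)\qquad\text{for all }x,a,b.
\end{equation}
Then $m(w_{\psi,\theta})\ge\ell(\theta):=E[\,|H|\,u_Z(X,Y-\theta Z)]$.

Fix nested finite partitions $\mathcal A_r$ that generate the Borel sets of $\mathcal X$. Let $\mathcal D_r$ contain the certified triples that are constant in $x$ on the cells of $\mathcal A_r$, with $|\psi|\le r$ and with $u_0,u_1$ $r$-Lipschitz in $y$. Each $\mathcal D_r$ has a countable subset that is dense for locally uniform convergence. List all these subsets in a single \emph{dictionary} whose $j$th entry lies in $\mathcal D_j$. Write $M_j,\Sigma_j,\ell_j$ for the corresponding functions of $\theta$.

\begin{algo}\label{alg}
Put $L=\lceil\log n\rceil$. Split the data into folds $I_1,I_2$ of size $\lceil n/L\rceil$ and a fold $I_3$ with the other $N$ units. Let $P_N$ denote averaging over $I_3$.
\begin{enumerate}
\item On $I_1$, fit $\hat e$ with values in $[\eta,1-\eta]$.
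\item On $I_2$, compute the sample versions $\tilde M_j,\tilde\Sigma_j,\tilde\ell_j$ for $j\le L$, using $\hat e$ in $H$. Set
\[
\Theta_j=\{\theta\in[-L,L]:|\tilde M_j(\theta)|\le1/L\},\qquad \hat m_j=\min_{\Theta_j}\tilde\ell_j-1/L.
\]
Call $j$ eligible if $\tilde M_j(-L)>1/L$, $\tilde M_j(L)<-1/L$ and $\hat m_j\ge1-\delta$. Select the eligible $j$ that minimizes $\max_{\Theta_j}\tilde\Sigma_j/\hat m_j^2$. Write $\psi$ and $\hat m$ for its function and its size bound.
\item On $I_1\cup I_2$, fit regressions $\hat g_0,\hat g_1$ with values in $[-L,L]$.
\item Find $\hat\theta\in[-L,L]$ with $P_N\phi_{\hat\theta}=0$, where
\[
\phi_\theta=\hat g_1-\hat g_0+\frac{Z}{\hat e}\{\psi(X,Y-\theta)-\hat g_1\}-\frac{1-Z}{1-\hat e}\{\psi(X,Y)-\hat g_0\}.
\]
Return $\hat\theta$, $\hat w=w_{\psi,\hat\theta}$ and $\hat V=(P_N\phi_{\hat\theta}^2+1/L)/\hat m^2$.
\end{enumerate}
If no entry is eligible or there is no root, abstain and report the whole real line.
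\end{algo}

\begin{assumption}\label{ass:dml}
Either (a) $e$ is known, $\hat e=e$ and $\hat g_0=\hat g_1=0$; or (b) for some $c>0$ and $z=0,1$,
\[
\|\hat e-e\|_\infty=O_P(n^{-c}),\quad\|\hat g_z-g_z\|_2=o_P(1),\quad\|\hat e-e\|_2\|\hat g_z-g_z\|_2=O_P(n^{-1/2-c}).
\]
Here $g_z$ is evaluated at the selected $\psi$ and a zero $\theta_\psi$ of $M(\psi,\cdot)$, whenever these exist.
\end{assumption}

Part (b) is the usual product-rate condition with a small margin. It concerns regressions of a bounded transformation of the response, rather than conditional means and variances.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:dml} hold and let $q>0$.
\begin{enumerate}
\item[(a)] With probability at least $2\Phi(q)-1-o(1)$, either Algorithm~\ref{alg} abstains or
\[
\pi(\hat w)\ge1-\delta\quad\text{and}\quad|\hat\theta-\tau_{\hat w}(\pi)|\le q(\hat V/N)^{1/2}\qquad\text{for all }\pi\in\Pi(P).
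\]
Under Assumption~\ref{ass:dml}(a), the $o(1)$ term is uniform over all $P$.
\item[(b)] If the conditional laws of $Y(0)$ and $Y(1)$ have positive densities, the probability of abstaining tends to zero, and $\hat V\le V_{\delta'}+o_P(1)$ for every $0<\delta'<\delta$.
\end{enumerate}
\end{theorem}

Neither part requires any moment of the response. The function $\delta\mapsto V_\delta$ is monotone, so it has at most countably many discontinuities. Take any other $\delta$, and known $e$. By contiguity, (b) holds uniformly over $\mathcal Q_n(C)$, and $N/n\to1$. Hence Algorithm~\ref{alg} gives equality in Theorem~\ref{thm:lower}(a) for every $t$.

\section{Trimming in finite samples}

We now take $e$ as known and assume nothing about the responses. A procedure also reports a half-length $\hat r\in[0,\infty]$. Call it \emph{honest} if, for every law $\pi$ of $(X,Y(0),Y(1))$, the following holds with probability at least $0.9$: either $\hat r=\infty$, or $\pi(\hat w)\ge1-\delta$ and $|\hat\theta-\tau_{\hat w}(\pi)|\le\hat r$.

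The relevant scale is the least trimmed squares criterion (Rousseeuw, 1984). For a function $\mu$ of the covariates, let
\[
S_\mu(\delta)=\inf\Big\{E[\omega(W)\{Y-\mu(X)-a_Z\}^2]:\ a_0,a_1\in\R,\ 0\le\omega\le1,\ E\omega(W)\ge1-\delta\Big\},
\]
and let $S(\delta)=\inf_\mu S_\mu(\delta)$. Both are always finite.

\begin{theorem}\label{thm:finite}
There is a constant $C$, depending only on $\eta$, such that the following hold for all $n$ and $\delta\le1/64$.
\begin{enumerate}
\item[(a)] At every $P$, every honest procedure has $\hat r\ge\frac1{40}\{S(64\delta)/n\}^{1/2}$ with probability at least $1/2$. If $\delta\le1/(10n)$, or if $\hat w$ is always a function of $x$ alone, then $\hat r=\infty$ with probability at least $1/2$.
\item[(b)] If $\delta\ge C/n$, then for each $\mu$ there is an honest procedure that, at every $P$, has $\hat r\le C\{S_\mu(\eta\delta/64)/n\}^{1/2}$ with probability at least $0.9$.
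\item[(c)] At every $P$, $\ S(8\delta)/32\le V_\delta\le C\,S(\eta\delta/64)$.
\end{enumerate}
\end{theorem}

The procedure in (b) needs no dictionary. It clips the residuals $Y-\mu(X)$ to a window built from sample quantiles and solves for the shift. The function $\mu$ can be any predictor fitted on other data, and a poor choice affects length but not coverage. Without covariates $S_\mu=S$. One procedure is then optimal at every distribution at once, up to constant factors in length and in $\delta$.

\section{Examples}

Suppose that, given $X$, the outcome $Y(z)$ is distributed as
\begin{equation}\label{eq:loc}
\mu(X)+z\tau+\sigma(X)\varepsilon,
\end{equation}
where $\sigma$ is positive and bounded and $\varepsilon$ is independent of $X$. The analyst does not know this.

\subsection{Heavy tails}

Let $\sigma=1$ and $\pr(|\varepsilon|>y)\asymp y^{-a}$ as $y\to\infty$, with $0<a<2$. Then $k\equiv\infty$, and no covariate rule has finite variance. On the other hand, $S(\delta)\asymp S_\mu(\delta)\asymp\delta^{1-2/a}$ as $\delta\to0$. The upper bound comes from deleting the largest $|\varepsilon|$. For the lower bound, any residual $R$ satisfies
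\[
E\omega R^2\ge E\min(R^2,t^2)-\delta t^2\ge c\,t^{2-a}-\delta t^2
\]
for large $t$, and we take $t^{-a}=2\delta/c$.

By Theorem~\ref{thm:finite}, the optimal half-length has order $n^{-1/2}\delta^{1/2-1/a}$. This runs from $n^{-1/2}$ at fixed $\delta$ to $n^{1/a-1}$, the scale of fluctuations of the sample mean, at $\delta\asymp1/n$.

The gain can also be large with finite variance. Let $e$ be constant, $\sigma=1$ and $\varepsilon\sim0.99N(0,1)+0.01N(0,100^2)$. Covariate trimming cannot improve on $100.99/\{e(1-e)\}$. Clipping the residual to $[-3,3]$ gives $E\psi^2\le1.08$ and $m\ge1-2\pr(|\varepsilon|>3)\ge0.974$. Trimming 2.6\% of the population thus divides the variance by more than 88.

\subsection{When covariates suffice}

Now let $\varepsilon$ have mean zero and variance one. The best variance from covariate weights is
\[
V^{\rm cov}_\delta=\inf\left\{\frac{E[w(X)^2k(X)]}{\{Ew(X)\}^2}:\ 0\le w\le1,\ Ew(X)\ge1-\delta\right\}.
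\]
Taking $\psi=w(x)\{y-\mu(x)\}$ shows that $V_\delta\le V_\delta^{\rm cov}$.

\begin{theorem}\label{thm:gauss}
Consider model \eqref{eq:loc}.
\begin{enumerate}
\item[(a)] If $\varepsilon$ is Gaussian, then $V_\delta=V_\delta^{\rm cov}$ for every $\delta$.
\item[(b)] Suppose $k$ is constant and $E\varepsilon^4<\infty$. If $E\varepsilon^3\ne0$ or $E\varepsilon^4>3$, then $V_\delta<V_\delta^{\rm cov}$ for every $\delta$.
\end{enumerate}
\end{theorem}

With Theorem~\ref{thm:lower}, part (a) shows that for Gaussian errors, heteroscedasticity-aware weighting is optimal among all trimming procedures. Part (b) shows that any skewness or positive excess kurtosis can be enough to lose this property.

\section{Interpretive issues}

Membership under a slope rule cannot be observed for an individual, just as compliers cannot be picked out in an instrumental variables study. The rule itself is reported, however, and its size is certified. The covariate distribution of the sub-population is therefore within $\delta$ of the original in total variation. Under the procedure of Theorem~\ref{thm:finite}(b), at least $1-\delta$ of the population is kept with certainty, and the lottery affects only the rest.

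The estimand is a convex average of individual effects on their original scale. It has the right sign when all effects share a sign, and it requires no rank invariance. It says nothing about the trimmed units, who may account for much of a total such as aggregate spending. When effects are heterogeneous, different rules have different effects, so an estimate should always be reported with its rule.

\section{Conclusion}

We have characterized the trimming rules with an identified effect, found the efficiency bound over all trimming procedures, and attained it without moment conditions. Two questions remain.

\paragraph{Computation}
Algorithm~\ref{alg} is built to prove attainability, and we have not studied its behavior at realistic sample sizes. Solving a discretized version of \eqref{eq:V} directly may work better. Outside the Gaussian case we have no closed form for the minimizer.

\paragraph{Atoms and bounded supports}
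For responses that are bounded below or have atoms, Theorems~\ref{thm:upper}(a) and~\ref{thm:finite} still apply. More rules can then be identified, and we have not determined the exact efficiency constant.

\begin{thebibliography}{99}\small
\bibitem{a1} Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. \emph{J. R. Stat. Soc. B} 85.
\bibitem{a2} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.
\bibitem{a3} Branson, Z., Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Causal effect estimation after propensity score trimming with continuous treatments. arXiv:2309.00706.
\bibitem{a4} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.
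\bibitem{a5} Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null. \emph{J. R. Stat. Soc. B} 85.
\bibitem{a6} Chen, J. and Roth, J. (2024). Logs with zeros? Some problems and solutions. \emph{Q. J. Econ.} 139.
\bibitem{a7} Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.
\bibitem{a8} Cheng, C., Hu, C. and Huang, Y. (2026). Separate versus pooled Winsorization in difference-in-differences. arXiv:2606.15097.
\bibitem{a9} Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika} 96.
\bibitem{a10} Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics} 58.
\bibitem{a11} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.
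\bibitem{a12} Hill, J. B. and Chaudhuri, S. (2024). Heavy tail robust estimation and inference for average treatment effects. arXiv:2412.08458.
\bibitem{a13} Hodges, J. L. and Lehmann, E. L. (1963). Estimates of location based on rank tests. \emph{Ann. Math. Statist.} 34.
\bibitem{a14} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.
\bibitem{a15} Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\bibitem{a16} Kallus, N. and Santacatterina, M. (2019). Optimal estimation of generalized average treatment effects using kernel optimal matching. arXiv:1908.04748.
\bibitem{a17} Kellerer, H. G. (1984). Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete} 67.
\bibitem{a18} Khan, S. and Ugander, J. (2022). Doubly-robust and heteroscedasticity-aware sample trimming for causal inference. arXiv:2210.10171.
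\bibitem{a19} Lee, D. S. (2009). Training, wages, and sample selection. \emph{Rev. Econ. Stud.} 76.
\bibitem{a20} Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{J. Amer. Statist. Assoc.} 113.
\bibitem{a21} Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49.
\bibitem{a22} Poirier, A. and S\l oczy\'nski, T. (2024). Quantifying the internal validity of weighted estimands. arXiv:2404.14603.
\bibitem{a23} Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48.
\bibitem{a24} Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Statist. Sci.} 17.
\bibitem{a25} Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79.
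\bibitem{a26} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{a27} Yang, S. and Ding, P. (2018). Asymptotic inference of causal effects with observational studies trimmed by the estimated propensity scores. \emph{Biometrika} 105.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

For a rule $w$ and a number $\theta$, write $\xi=w\,(D-\theta)$. Call a coupling \emph{tame} if it has a density with respect to $\nu$ that is bounded away from $0$ and $\infty$.

\subsection{Proof of Theorem~\ref{thm:id}}

The first claim is \eqref{eq:key}. The converse rests on the following lemma.

\begin{lemma}\label{lem:rigid}
Let Assumption~\ref{ass:dens} hold, and suppose $\pi(\xi)=0$ for all tame $\pi$. Then $w=w_{\psi,\theta}$ $\nu$-a.e.\ for some $\psi\in\Psi$ with $M(\psi,\theta)=0$. Moreover, $m(w_{\psi,\theta})$ is the infimum of $\pi(w)$ over tame $\pi$.
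\end{lemma}

\begin{proof}
For $G\in L^1(\nu)$, put
\[
G^\circ=G-E_\nu[G\mid X,Y(0)]-E_\nu[G\mid X,Y(1)]+E_\nu[G\mid X].
\]
By conditional independence, $G^\circ$ has mean zero given $(X,Y(z))$ for either $z$. So for bounded $G$ and small $\epsilon$, $(1+\epsilon G^\circ)\nu$ is a tame coupling. Hence $\nu(\xi^\circ G)=\nu(\xi G^\circ)=0$ for all bounded $G$, and $\xi^\circ=0$. That is,
\[
\xi=f_1(x,y_1-\theta)-f_0(x,y_0)\quad\nu\text{-a.e.},
\]
with both terms integrable.

Fix $x$ outside a null set and drop it from the notation. Since the densities are positive, $f_1(b)-f_0(a)$ lies between $0$ and $b-a$ for Lebesgue-almost all $(a,b)$. In particular, both functions are locally essentially bounded. Let $f_z^h(y)$ be the average of $f_z$ over $[y-h,y+h]$. Averaging the relation along $(a+s,b+s)$ shows that $f_1^h(b)-f_0^h(a)$ lies between $0$ and $b-a$ for almost all $(a,b)$, and so for all $(a,b)$ by continuity.

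Taking $a=b$ gives $f_0^h=f_1^h$, and this function is then non-decreasing and 1-Lipschitz. As $h\to0$ it converges almost everywhere to both $f_0$ and $f_1$. By equicontinuity it converges everywhere, and we call the limit $\psi(x,\cdot)$. Set $\psi=0$ for the exceptional $x$. Then $\psi\in\Psi$ and $M(\psi,\theta)=\nu(\xi)=0$. Since $\nu(D=\theta)=0$, we also have $w=w_{\psi,\theta}$ a.e.

For the last claim, take any coupling $\pi$. For each $x$, cut each outcome axis into $r$ intervals of conditional probability $1/r$. Redistribute the mass that $\pi(\cdot\mid x)$ gives to each of the $r^2$ rectangles in proportion to $\nu(\cdot\mid x)$. This gives a coupling $\pi^r$ with density at most $r$, and $\pi^r(\cdot\mid x)\to\pi(\cdot\mid x)$ weakly. The slope rule is upper semicontinuous in $(y_0,y_1)$. The portmanteau theorem and Fatou's lemma therefore give $\limsup_r\pi^r(w_{\psi,\theta})\le\pi(w_{\psi,\theta})$. The same holds for the tame couplings $(1-1/r)\pi^r+\nu/r$.
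\end{proof}

It remains to treat a rule with values in $\{0,1\}$. For almost every $x$, the difference quotient of $\psi(x,\cdot)$ is continuous on the connected set $\{a<b\}$ and lies in $\{0,1\}$ on a dense subset. It is therefore constant there, and by symmetry it takes the same value on $\{a>b\}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We fix two countable families. For each integer $r$, choose a countable $L^1(\nu)$-dense set among the couplings with density in $[1/r,r]$. List all of these as $\pi_1=\nu,\pi_2,\dots$. By bounded convergence, for every tame $\pi$ and $f\in L^1(\nu)$, the number $\pi(f)$ lies in the closure of $\{\pi_j(f)\}$.

Next, define the orthogonal projection
\[
Kf=f-E[f\mid X,Z]+E[f\mid X]-Ef,
\]
which acts on every $L^p(P)$. Apply Gram--Schmidt to the functions $K\mathbf 1_A$, with $A$ ranging over a countable generating algebra. This gives bounded orthonormal functions $s_1,s_2,\dots$ of $(x,z,y)$, with $Es_i=0$ and $E[s_i\mid X,Z]=E[s_i\mid X]$. Put
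\[
G_i=s_i(x,0,y_0)+s_i(x,1,y_1)-E[s_i\mid X=x],\qquad v_i=\nu(\xi G_i).
\]
Then
\begin{equation}\label{eq:G}
E_\nu[G_i\mid X,Y(z)]=s_i(X,z,Y(z)).
\end{equation}

The next lemma shows that finitely many couplings and directions control all rules at once.

\begin{lemma}\label{lem:compact}
Let $0<V<V_\delta$. For all large $J$, every pair $(w,\theta)$ with
\begin{equation}\label{eq:near}
\pi_j(w)\ge1-\delta-1/J\quad\text{and}\quad|\pi_j(\xi)|\le1/J\qquad(j\le J)
\end{equation}
satisfies $\sum_{i\le J}v_i^2\ge V\min_{j\le J}\pi_j(w)^2$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(w_J,\theta_J)$ along a sequence $J\to\infty$. Since $|\theta_J|\nu(w_J)\le\nu(|D|)+1$, the $\theta_J$ are bounded. Pass to a subsequence along which $\theta_J\to\theta$, $w_J\to w$ weak-$*$ in $L^\infty(\nu)$, and $\min_{j\le J}\pi_j(w_J)\to m_0\ge1-\delta$.

Because $D\in L^1(\nu)$, each of $\pi_j(w_J)$, $\pi_j(\xi_J)$ and $v_i$ converges to its value at $(w,\theta)$. The limit pair therefore has $\pi(\xi)=0$ and $\pi(w)\ge m_0$ for all tame $\pi$. By Fatou's lemma it also has $\sum_{i\ge1}v_i^2\le Vm_0^2$. Lemma~\ref{lem:rigid} gives $w=w_{\psi,\theta}$ a.e., with $M(\psi,\theta)=0$ and $m(w_{\psi,\theta})\ge m_0$.

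Subtract $(1-e)g_1+eg_0$ from $\psi$, and put $\phi=H\psi(X,Y-\theta Z)\in L^1(P)$. Then $E\phi=0$ and $E[\phi\mid X,Z]=g_1(X)-g_0(X)$, so $K\phi=\phi$. By \eqref{eq:G}, $v_i=E[\phi s_i]$. Let $\phi'=\sum_iv_is_i\in L^2(P)$. For every $A$ in the algebra,
\[
E[(\phi-\phi')\mathbf 1_A]=E[(\phi-\phi')K\mathbf 1_A]=0.
\]
Hence $\phi=\phi'$, and $\Sigma(\psi,\theta)=\sum_iv_i^2\le V\,m(w_{\psi,\theta})^2$. This contradicts $V<V_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $V_\delta>0$. Fix $V$ and $J$ as in Lemma~\ref{lem:compact}. Let $s$, $G$ and $v$ be the vectors of the first $J$ coordinates, and let $B=[-R,R]^J$. For $h\in B$ and $j\le J$, set
\[
Q_h=(1+h^\top s/\sqrt n)P,\qquad \pi_{j,h}=\pi_j+(h^\top G/\sqrt n)\,\nu.
\]
For large $n$ these are probability measures. We have $Q_h\in\mathcal Q_n(C)$ for some $C$ depending on $J$ and $R$, and $\pi_{j,h}\in\Pi(Q_h)$ by \eqref{eq:G}. For the output $(\hat w,\hat\theta)$,
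\begin{equation}\label{eq:linear}
\sqrt n\,\pi_{j,h}(\xi)=\sqrt n\,\pi_j(\xi)+h^\top v,\qquad \pi_{j,h}(\hat w)=\pi_j(\hat w)+O(n^{-1/2}).
\end{equation}

\emph{Success confines $h$ to a slab.} Suppose $\mathcal E_n(Q_h)$ occurs. Then $|\hat\theta|\le t+2\nu(|D|)/(1-\delta)$, so $|v|$ is bounded by a constant. By \eqref{eq:linear}, condition \eqref{eq:near} holds once $n$ is large. Let $j\le J$ minimize $\pi_j(\hat w)$. Then
\[
|\sqrt n\,\pi_j(\xi)+h^\top v|\le(t+o(1))\,\pi_j(\hat w),\qquad|v|\ge\sqrt V\,\pi_j(\hat w).
\]
Fix $\rho>t/\sqrt V$. For large $n$, $h$ must lie in the set $\mathcal S$ of points within distance $\rho$ of a hyperplane, and this hyperplane depends only on the output.

\emph{No slab catches $h$ too often.} Let $T_n=n^{-1/2}\sum_is(W_i)$. Under $Q_h^n$, $T_n$ converges in law to $N(h,I_J)$. Since $s$ is bounded,
\[
dQ_h^n/dP^n-\exp(h^\top T_n-|h|^2/2)\to0\quad\text{in }L^1(P^n).
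\]
Let $\varphi$ be the $N(0,I_J)$ density. Any translate of $\varphi$ gives $\mathcal S$ mass at most $2\Phi(\rho)-1$. Hence
\begin{align*}
\frac1{|B|}\int_BQ_h^n(h\in\mathcal S,\ T_n\in B)\,dh
&=\frac1{|B|}E_P\left[\frac{\mathbf 1\{T_n\in B\}}{\varphi(T_n)}\int_{B\cap\mathcal S}\varphi(h-T_n)\,dh\right]+o(1)\\
&\le2\Phi(\rho)-1+o(1),
\end{align*}
because $E_P[\mathbf 1\{T_n\in B\}/\varphi(T_n)]\to|B|$. The average of $Q_h^n(T_n\notin B)$ over $B$ has limit at most $J/R$. An infimum is at most an average, so letting $R\to\infty$, $\rho\downarrow t/\sqrt V$ and $V\uparrow V_\delta$ proves (a).

For (b), the hypothesis gives \eqref{eq:near} with probability tending to one under $P^n$, and so under each $Q_h^n$ by contiguity. Then $|v|\ge(1-\delta-1/J)\sqrt V$. Accuracy under the single coupling $\pi_{1,h}$ implies $|\sqrt n\,\nu(\xi)+h^\top v|\le t$. Apply the slab bound with $\rho=t/\{(1-\delta-1/J)\sqrt V\}$, and let $R\to\infty$, $J\to\infty$ and $V\uparrow V_\delta$.
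\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the duality theorem of Kellerer (1984). Let $\kappa$ be a bounded Borel cost on a product of two Polish probability spaces. Then the infimum of $\int\kappa$ over joint laws with the given marginals equals the supremum of $\int u_0+\int u_1$ over integrable Borel functions with $u_0+u_1\le\kappa$ everywhere.

\begin{lemma}\label{lem:dict}
Suppose the conditional densities are positive, $\Sigma(\psi,\theta)<\infty$, $M(\psi,\theta)=0$ and $m=m(w_{\psi,\theta})>0$. For every $\epsilon>0$, there is a dictionary entry $j$ such that $M_j$ is strictly decreasing with a zero $\theta_j$, and
\[
\Sigma_j(\theta_j)^{1/2}<\Sigma(\psi,\theta)^{1/2}+2\epsilon,\qquad\ell_j(\theta_j)>m-2\epsilon.
\]
\end{lemma}

\begin{proof}
Take as marginals the laws of $(X,Y(0))$ and $(X,Y(1)-\theta)$. Let the cost of $((x,a),(x',b))$ be $w_{\psi,0}(x,a,b)$ if $x=x'$, and $1$ otherwise. Every joint law has cost at least $m$. Indeed, its part on $\{x\ne x'\}$ has equal $x$- and $x'$-marginals, so that part can be recoupled on $\{x=x'\}$ without raising the cost.

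Duality gives $u_0,u_1$ with $\ell(\theta)>m-\epsilon$. Since $\sup u_0+\sup u_1\le1$, we can shift constants so that $u_0\le1$ and $u_1\le0$. As the cost is non-negative, we may then replace $u_0$ by $\max(u_0,0)$ and $u_1$ by $\max(u_1,-1)$. This gives a certified triple.

For any certified triple, $\Sigma^{1/2}$ is $\eta^{-1/2}$-Lipschitz in $\theta$. The function $\ell$ is continuous in $\theta$ uniformly over triples, because $|u_1|\le1$ and translation of densities is continuous in $L^1$. Choose $s>0$ so that moving $\theta$ by at most $s$ changes each of them by at most $\epsilon$.

With positive densities, $M$ is strictly decreasing in $\theta$ unless $\psi$ is constant in $y$ for almost every $x$. That case is excluded by $m>0$. Our triple therefore satisfies
\begin{equation}\label{eq:strict}
M(\theta-s)>0>M(\theta+s),\qquad\ell(\theta)>m-\epsilon,\qquad\Sigma(\theta)^{1/2}<\Sigma(\psi,\theta)^{1/2}+\epsilon.
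\end{equation}
We now modify it in four steps.
\begin{enumerate}
\item Clip $\psi$ to $[-T,T]$, and set $u_0=u_1=-1$ wherever $|\psi|>T$.
\item Average all three functions over $[y-h,y+h]$.
\item Average them over the cells of $\mathcal A_r$ under the law of $X$, using zero on null cells. For large $r$ the result lies in $\mathcal D_r$.
\item Pass to a nearby dictionary entry from $\mathcal D_r$.
\end{enumerate}
Step 1 preserves \eqref{eq:cert} because the left side is non-positive wherever anything changed. Steps 2 and 3 preserve it because it is a linear inequality that is invariant under a common shift of $a$ and $b$.

Each step converges almost surely as it is refined. For Step 2 this is Lebesgue's differentiation theorem. For Step 3 it is martingale convergence at rational $y$, together with equicontinuity. By dominated convergence, each step can be taken fine enough to keep \eqref{eq:strict}. The final $M_j$ is non-constant, hence strictly decreasing, and its zero is within $s$ of $\theta$.
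\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $C$ depends only on $\eta$ and $q$. Under Assumption~\ref{ass:dml}(a), every bound in the first three steps is uniform in $P$. For the selected $\psi$, write $M(\theta)=M(\psi,\theta)$ and $\bar M(\theta)=P\phi_\theta$.

\emph{Size.} All summands in the algorithm are bounded by $CL^2$ and are $CL$-Lipschitz in $\theta$. Replacing $e$ by $\hat e$ changes their means by at most $CL^2\|\hat e-e\|_\infty$. Apply Hoeffding's inequality conditionally on the earlier folds, with a union bound over $j\le L$ and a grid of mesh $1/n$. With probability tending to one, uniformly on $[-L,L]$:
\begin{itemize}
\item $\tilde M_j,\tilde\Sigma_j,\tilde\ell_j$ are within $1/(4L)$ of $M_j,\Sigma_j,\ell_j$ for all $j\le L$;
\item if an entry is selected, $\bar M(\theta)$ and $P_N\phi_\theta$ are within $1/(4L)$ of $M(\theta)$.
\end{itemize}
In that case $M$, $\bar M$ and $P_N\phi_\theta$ all change sign on $[-L,L]$, and their zeros lie in $\Theta_j$. Thus $\hat\theta$ exists, and $m(\hat w)\ge\ell_j(\hat\theta)\ge\hat m\ge1-\delta$.

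\emph{Sampling error.} Condition on $I_1\cup I_2$. Let $\theta_0$ be a zero of $\bar M$, and put $s^2=P\phi_{\theta_0}^2+1/(4L)\le CL^2$. Since $\bar M(-L)\ge1/(2L)$, for large $n$ there is $\theta_+$ with $\bar M(\theta_+)=qs/\sqrt N$. The score $\phi_\theta$ is non-increasing in $\theta$, so $P|\phi_{\theta_+}-\phi_{\theta_0}|=qs/\sqrt N$. Therefore
\[
\sigma_+^2:=\var\phi_{\theta_+}\le P\phi_{\theta_0}^2+CL^2/\sqrt N\le s^2.
\]
If $\bar M(\hat\theta)>qs/\sqrt N$, then $\hat\theta<\theta_+$ and so $P_N\phi_{\theta_+}\le0$. When $\sigma_+\ge1/L$, the Berry--Esseen theorem bounds the probability of this by $\Phi(-q)+CL^2/\sqrt N$. Otherwise Chebyshev's inequality bounds it by $C/L$. The other tail is symmetric. Hence $|\bar M(\hat\theta)|\le qs/\sqrt N$ with probability at least $2\Phi(q)-1-o(1)$.

Monotonicity also gives $P_N|\phi_{\hat\theta}-\phi_{\theta_0}|=|P_N\phi_{\theta_0}|$, so
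\begin{equation}\label{eq:var}
P_N\phi_{\hat\theta}^2=P\phi_{\theta_0}^2+O_P(L^2/\sqrt N).
\end{equation}
With probability tending to one, $\hat m^2\hat V\ge s^2+1/(2L)$, and so $\hat m\hat V^{1/2}\ge s+1/(CL^2)$.

\emph{Nuisance error.} Let $b=\bar M-M$, which vanishes if $\hat e=e$. In general, showing the dependence of $g_1$ on $\theta$,
\[
b(\theta)=E\left[(e-\hat e)\left\{\frac{g_1(X;\theta)-\hat g_1}{\hat e}+\frac{g_0-\hat g_0}{1-\hat e}\right\}\right].
\]
Cauchy--Schwarz gives $b(\theta_\psi)=O_P(n^{-1/2-c})$. Since $g_1$ is monotone in $\theta$,
\[
|b(\theta)-b(\theta_\psi)|\le\eta^{-1}\|\hat e-e\|_\infty|M(\theta)|.
\]
Thus $|M(\hat\theta)|\le\{1+O_P(n^{-c})\}|\bar M(\hat\theta)|+O_P(n^{-1/2-c})$. The margin $1/(CL^2)$ absorbs these errors, so $|M(\hat\theta)|\le q\hat m(\hat V/N)^{1/2}$ with the stated probability. Now \eqref{eq:key} proves (a).

\emph{Efficiency.} Fix $\delta'<\delta$ and $\epsilon>0$. The value $V_{\delta'}$ is finite by monotonicity and Theorem~\ref{thm:finite}(c), which is proved independently below. Lemma~\ref{lem:dict} gives an entry $i$ with $\ell_i(\theta_i)>1-\delta$ and $\Sigma_i(\theta_i)/\ell_i(\theta_i)^2<V_{\delta'}+\epsilon$.

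On the event of the first step, $\Theta_i\subset\{|M_i|\le2/L\}$, and this set shrinks to $\theta_i$. So $i$ is eligible for large $n$, and its selection criterion converges to $\Sigma_i(\theta_i)/\ell_i(\theta_i)^2$. The algorithm then does not abstain, and the selected entry satisfies
\[
\Sigma(\psi,\theta_\psi)/\hat m^2\le V_{\delta'}+\epsilon+o(1).
\]

Under Assumption~\ref{ass:dml}(a), $P\phi_{\theta_\psi}^2=\Sigma(\psi,\theta_\psi)$. Under (b), $\phi_{\theta_\psi}$ is within $o_P(1)$ in $L^2(P)$ of $H\{\psi-(1-e)g_1-eg_0\}$, whose second moment is at most $\Sigma(\psi,\theta_\psi)$. Finally, $|P\phi_{\theta_0}^2-P\phi_{\theta_\psi}^2|\le CL|b(\theta_\psi)|=o_P(1)$. Together with \eqref{eq:var}, this proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{lemma}\label{lem:lts}
If $\nu(A)\ge1-\epsilon$ and $\nu\{(D-\theta)^2\mathbf 1_A\}\le v$, then $S(4\epsilon)\le8v$.
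\end{lemma}

\begin{proof}
It suffices to treat $v>0$. Generate the data under $\nu$, and let $U$ be an independent uniform variable. Let $Y'$ be the conditional $U$-quantile of $Y(1)$ given $X$, and put $\mu_U(X)=Y'-\theta$. Then $(X,Y(0),Y')$ also has law $\nu$, and
\[
|Y-\mu_U(X)-\theta Z|\le|D-\theta|+|Y'-Y(0)-\theta|.
\]
Let $A'$ be the event that both triples lie in $A$. It fails with probability at most $2\epsilon$, and the square of the left side has integral at most $4v$ over $A'$. For some value $u$, the two quantities conditional on $U=u$ are at most $4\epsilon$ and $8v$. Take $\mu=\mu_u$ and $\omega=\pr(A'\mid W,U=u)$.
\end{proof}

In the next lemma we subtract $\mu(X)$ from both potential outcomes, which leaves $D$ unchanged.

\begin{lemma}\label{lem:wins}
Suppose that for $z=0,1$,
\begin{equation}\label{eq:quant}
\pr\{Y(z)\notin[l_z,r_z]\}\le\delta/2,\quad\pr\{Y(z)\le l_z\}\ge\delta/16,\quad\pr\{Y(z)\ge r_z\}\ge\delta/16.
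\end{equation}
Call a pair $(y_0,y_1)$ ordinary if $y_z\in[l_z,r_z]$ for both $z$. Let $\bar Y(z)$ be $Y(z)$ clipped to $[l_z,r_z]$. Put $v=\sum_z\var\bar Y(z)$ and $t=\max_z(r_z-l_z)$. Let $\psi(y)$ be $y-l_0$ clipped to $[-3t,3t]$, and let $\Theta=[l_1-l_0-2t,\,l_1-l_0+2t]$.
\begin{enumerate}
\item[(i)] For $\theta\in\Theta$, $m(w_{\psi,\theta})\ge1-\delta$ and $\sum_z\var\psi(Y(z)-z\theta)\le Cv$, with $C$ absolute.
\item[(ii)] Under any law on pairs that gives ordinary pairs mass at least $6/7$, the mean of $\psi(y_1-\theta)-\psi(y_0)$ vanishes at some $\theta\in\Theta$.
\item[(iii)] $\delta t^2/32\le v\le2S_\mu(\eta\delta/64)/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $\bar Y(z)$ has mass at least $\delta/16$ at each endpoint, which gives the first inequality in (iii). For the second, take $\omega$ with $E(1-\omega)\le\eta\delta/64$, and let $\omega_z$ be its value at treatment $z$ and outcome $Y(z)$. Clipping is a contraction, so
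\[
\var\bar Y(z)\le E\omega_z(Y(z)-a_z)^2+t^2E(1-\omega_z).
\]
Summing over $z$ and using overlap gives $v\le\eta^{-1}E\omega(Y-a_Z)^2+\delta t^2/64$. The last term is at most $v/2$.

For $\theta\in\Theta$, $\psi$ clips neither coordinate of an ordinary pair, so $w_{\psi,\theta}=1$ there. Also, $\psi(Y(z)-z\theta)$ differs from $\bar Y(z)-z\theta-l_0$ by at most $6t$, and only with probability at most $\delta/2$. The sum of the variances is thus at most $2v+72\delta t^2\le Cv$. This proves (i).

On ordinary pairs, $\psi(y_1-\theta)-\psi(y_0)$ is at least $t$ at the left end of $\Theta$ and at most $-t$ at the right end. It is always at most $6t$ in absolute value. Continuity gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(a) First let $\delta>1/(10n)$. Let $l\le r$ be $8\delta$- and $(1-8\delta)$-quantiles of $D$ under $\nu$, and put $t=r-l$. Let $G(d)$ be $d$ clipped to $[l,r]$, centered so that $\nu\{G(D)\}=0$. Put $v=\nu\{G(D)^2\}$. Then $|G|\le t$ and $v\ge4\delta t^2$. Lemma~\ref{lem:lts} with $A=\{l\le D\le r\}$ gives $S(64\delta)\le8v$, so we may assume $v>0$.

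Set $\epsilon=1/(4\sqrt{nv})$, so that $\epsilon t\le0.4$, and let $\nu'=\{1+\epsilon G(D)\}\nu$. Its chi-squared divergence from $\nu$ is $1/(16n)$. The two laws of the sample are therefore within $0.13$ in total variation. With $P$-probability above $1/2$, the guarantee of an honest procedure holds for both $\nu$ and $\nu'$.

On that event, if $\hat r<\infty$, then $|\nu(\xi)|$ and $|\nu'(\xi)|$ are at most $\hat r$. Since $G$ is non-decreasing and 1-Lipschitz,
\[
\nu\{\xi G(D)\}\ge\nu[\hat w\{G(D)-G(\hat\theta)\}^2]+G(\hat\theta)\nu(\xi)\ge v-\delta t^2-t\hat r.
\]
Therefore $2\hat r\ge\epsilon(3v/4-t\hat r)$. This gives $\hat r\ge\frac5{64}\sqrt{v/n}\ge\frac1{40}\{S(64\delta)/n\}^{1/2}$.

For the remaining claims, let $p=1/(5n)$. Let $\lambda_y$ be the law of $(X,0,y)$, and put $\nu'=(1-p)\nu+p\lambda_y$. The sample laws are within $1/5$ in total variation, so both guarantees hold with $P$-probability at least $0.6$. On that event, if $\hat r<\infty$, then $\lambda_y(\hat w)\ge1/2$. This follows from $\nu'(\hat w)\ge1-\delta$ when $\delta\le p/2$, and from $\lambda_y(\hat w)=\nu(\hat w)$ when $\hat w$ depends on $x$ alone. Comparing $\nu(\xi)$ with $\nu'(\xi)$ gives $p|y-\hat\theta|/2\le2\hat r$. Letting $y\to\infty$ shows that $\pr(\hat r=\infty)\ge0.6$.

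(b) Accept each treated unit with probability $\eta/e(X)$ and each control with probability $\eta/\{1-e(X)\}$. The accepted responses are independent draws from the laws of $Y(1)$ and $Y(0)$. Put $N=\lfloor\eta n/4\rfloor$, and form $2N$ pairs of such draws.

From the first $N$ pairs, let $l_z$ and $r_z$ be the $\lceil N\delta/8\rceil$th smallest and largest values in arm $z$. Define $\psi$ and $\Theta$ as in Lemma~\ref{lem:wins}. On the other $N$ pairs, let $\hat\theta\in\Theta$ be a zero of the sample version $\hat M$ of $M(\psi,\cdot)$, and let $\hat v$ be the sample version of $v$. Report $w_{\psi,\hat\theta}$ and $\hat r=C_1(\hat v/N)^{1/2}$. Report $\hat r=\infty$ if there are too few draws or no zero.

When $n\delta$ exceeds a constant depending on $\eta$, Chebyshev's inequality shows that each of the following fails with probability at most $0.01$, given the earlier ones.
\begin{enumerate}
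\item There are enough draws.
\item Condition \eqref{eq:quant} holds. It suffices that the corresponding uniform order statistics lie in $[\delta/16,\delta/4]$.
\item At least $6/7$ of the last $N$ pairs are ordinary, so that $\hat\theta$ exists.
\item $v/2\le\hat v\le2v$. Here $\var\hat v\le Ct^2v/N\le32Cv^2/(N\delta)$.
\item $|M(\psi,\hat\theta)|\le\rho:=C_2(v/N)^{1/2}$, for a large absolute constant $C_2$.
\end{enumerate}
The last item is trivial if $v=0$. Otherwise, $M$ has a zero in $\Theta$ by Lemma~\ref{lem:wins}(ii). If it exceeds $\rho$ anywhere on $\Theta$, fix $\theta_+\in\Theta$ with $M(\psi,\theta_+)=\rho$. Then $M(\psi,\hat\theta)>\rho$ forces $\hat M(\theta_+)\le0$, which has probability at most $Cv/(N\rho^2)$. The other tail is symmetric. For large $C_1$, \eqref{eq:key} and Lemma~\ref{lem:wins} now give both honesty and the length bound.

(c) For a feasible pair $(\psi,\theta)$, the set $A=\{w_{\psi,\theta}\ge1/2\}$ has $\nu(A)\ge1-2\delta$. By Cauchy--Schwarz, $\nu\{(D-\theta)^2\mathbf 1_A\}\le4\nu(\xi^2)\le4\Sigma(\psi,\theta)$. Lemma~\ref{lem:lts} gives the lower bound.

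For the upper bound, apply Lemma~\ref{lem:wins} with the population $\delta/8$- and $(1-\delta/8)$-quantiles, and take a zero $\theta\in\Theta$ of $M$. The two arms then have the same mean of $\psi$. After subtracting it, $\Sigma\le Cv/\eta$. Now use (iii) and minimize over $\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

(a) Let $(\psi,\theta)$ be feasible with $\Sigma<\infty$. Since $M(\psi,\tau)=0$ and $M$ is strictly decreasing, $\theta=\tau$. Put $\bar w(x)=E[\partial_y\psi(X,Y(0))\mid X=x]$. Couple the two Gaussian errors with correlation increasing to one. The slope rule then converges almost surely to $\partial_y\psi(X,Y(0))$, so $E\bar w\ge m\ge1-\delta$. By Cauchy--Schwarz and Gaussian integration by parts,
\[
E[\psi(X,Y(0))^2\mid X]\ge E[\varepsilon\psi(X,Y(0))\mid X]^2=\sigma(X)^2\bar w(X)^2.
\]
Hence $\Sigma/m^2\ge E[k\bar w^2]/(E\bar w)^2\ge V_\delta^{\rm cov}$.

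(b) Here $V_\delta^{\rm cov}=k$, by Jensen's inequality. Let $f(y)=-(y-b)^2$ and $F_T(y)=\int_0^y\max(f,-T)$. By dominated convergence,
\[
\beta:=Ef(\varepsilon)-E[\varepsilon F_T(\varepsilon)]\longrightarrow E\varepsilon^4/3-1-bE\varepsilon^3\qquad(T\to\infty).
\]
So $\beta>0$ for suitable $b$ and $T$. For $0<s\le1/T$, define $\psi\in\Psi$ by
\[
\psi(x,\mu(x)+\sigma(x)y)=\sigma(x)\{y+sF_T(y)\}.
\]
Then $M(\psi,\tau)=0$ and $\Sigma=k\{1+2sE[\varepsilon F_T(\varepsilon)]+O(s^2)\}$.

Since $f$ is concave, its average over a segment is at least the average of its values at the endpoints. Thus $m\ge1+sEf(\varepsilon)$. For small $s$ the pair is feasible, and $\Sigma/m^2\le k\{1-2s\beta+O(s^2)\}<k$. \qed

\end{document}
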